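# ON LOCAL DESCENT IN MORRISON'S METHOD FOR STRONGLY CONVEX PROBLEMS

Claude

*Autonomous unpublished manuscript*

Morrison [9] reduced constrained minimization to a sequence of least squares problems, and Grzegórski and Popławska [7] carried the reduction over to Banach spaces and mixed constraints. Both papers need the *global* minimum of each auxiliary function. This function contains the term $(f(x)-M)^2$, so it need not be convex even when the original problem is. We ask whether a local descent, started at the preceding auxiliary solution, finds the required minimum.

We treat a smooth strongly convex objective, smooth convex constraints and quadratic penalties. The auxiliary function can then have exponentially many local minima. Nevertheless, descent in the metric generated by $f$ always finds the global one (Theorems 2–4), both for Morrison's increment of $M$ and for the longer tangent increment of [8]. Both the metric and the increment matter. For a quadratic $f$ whose Hessian is not a multiple of the identity, following the ordinary steepest descent curves can make the method diverge (Theorem 5). The tangent increment cannot be lengthened (Theorem 6). Under an error bound we also find the sharp size of the weights that removes all false minima (Theorem 1).

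Level-set methods [1] avoid the difficulty by using convex auxiliary problems; here the function of [7] is kept. The closest results known to us are those of [3] and [5], where suitably started gradient methods avoid the single non-global minimum of a quadratic model with a ball constraint or a cubic term. The distance $D$ below is due to Bregman [4], our descent step is the mirror step of [10], and its length is estimated as in [2].

**1.** Let $B_1$ be a reflexive Banach space and $B_2$ a Hilbert space. We assume throughout that:

- $A\colon B_1\to B_2$ is continuous and affine;
- $g_1,\dots,g_n$ are concave, with derivatives Lipschitz on bounded sets;
- $f'$ is uniformly continuous on bounded sets and, for some $\mu>0$,
$$D(y,x):=f(y)-f(x)-\langle f'(x),y-x\rangle\ge\tfrac\mu2\|y-x\|^2 .$$

PROBLEM 1. Minimize $f$ on the set $X=\{x: A(x)=0,\ g_i(x)\ge0,\ i=1,\dots,n\}$.

We suppose that $X\neq\emptyset$, and denote the solution by $\bar x$ and its value by $\bar f$. To exclude a trivial case, we suppose that the unconstrained minimizer $\hat x$ of $f$ is not in $X$.

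PROBLEM 2. For given $M$ and $\lambda_i>0$, minimize over $x$ and $L=(l_1,\dots,l_n)$ the function
$$F(x,L,M)=(f(x)-M)^2+\|A(x)\|^2+\sum_{i=1}^n\lambda_i\big(g_i(x)-l_i^2\big)^2 .$$

We always give $L$ its optimal value, $l_i^2=\max(g_i(x),0)$. What remains to be minimized is
$$\Phi_M(x)=(f(x)-M)^2+p(x),\qquad p(x)=\|A(x)\|^2+\sum_{i=1}^n\lambda_i\min(g_i(x),0)^2 .$$
Every local minimum of $\Phi_M$ gives one of $F$. When $M$ is fixed we write
$$\Phi=\Phi_M,\qquad a(x)=f(x)-M,\qquad G(x)=\tfrac12\Phi'(x)=a(x)f'(x)+\tfrac12p'(x).$$

The function $\sqrt p$ is convex. Hence $p(x+t(z-x))\le(1-t)^2p(x)$ for $z\in X$ and $0\le t\le1$, and so
$$\tfrac12\langle p'(x),x-z\rangle\ge p(x)\qquad(z\in X).\tag{1}$$
Expanding the square, we obtain
$$\Phi(y)-\Phi(x)-2\langle G(x),y-x\rangle=2a(x)D(y,x)+(f(y)-f(x))^2+R(y,x),\tag{2}$$
where $R(y,x)=p(y)-p(x)-\langle p'(x),y-x\rangle\ge0$. Thus a stationary point with $a(x)\ge0$ is a global minimizer. A stationary point that is not a global minimizer will be called *false*.

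LEMMA. *If $M<\bar f$, then $\Phi$ has a unique global minimizer $x^*$. Moreover, $a(x^*)>0$, $p(x^*)>0$ and*
$$\Phi(y)-\Phi(x^*)\ge\mu\,a(x^*)\|y-x^*\|^2\quad\text{for all } y.\tag{3}$$

Proof. The convex coercive function $\max(f-M,0)^2+p$ has a minimizer $x^*$. If $f(x^*)\le M$, then $p'(x^*)=0$, so $x^*\in X$, contrary to $M<\bar f$. Hence $a(x^*)>0$ and $G(x^*)=0$, and (2) gives (3). If $p(x^*)=0$, then $p'(x^*)=0$ and $f'(x^*)=0$, which would mean that $\hat x\in X$, q.e.d.

**2.** False minima occur in very simple problems. In $R^N$, $N\ge2$, take $f(x)=|x|^2$ and $M=N$. Impose $-1\le x_i\le1$ for $i<N$ with weights $1$, and $x_N\ge N$ with weight $\lambda$. Then $M<\bar f$, and $\Phi/\lambda$ is the quadratic penalty function for minimizing $(N-x_N)^2$ on the set
$$\{x:\ |x|^2=N,\ |x_i|\le1\ \text{for } i<N\}.$$
On this set the points $(\pm1,\dots,\pm1,-1)$ are strict local minimizers that are not global. Minimizing $\Phi$ over small balls about them and letting $\lambda\to0$, we see that $\Phi$ has at least $2^{N-1}$ false local minima for small $\lambda$.

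An increase of the weights is suggested in [7] as a way to improve accuracy. It can also remove false minima.

THEOREM 1. *Suppose that $f'$ has Lipschitz constant $\Lambda$ and that $p(x)\ge\sigma^2\operatorname{dist}(x,X)^2$ for all $x$. Put $\Delta=\bar f-f(\hat x)$. If $\sigma^2>\Lambda\Delta/4$, then $\Phi_M$ has no false stationary point for any $M\le\bar f$. The constant $1/4$ cannot be reduced.*

Proof. Let $y$ be a false stationary point. Then $0<M-f(y)\le E:=\bar f-f(y)$. Let $z\in X$ be nearest to $y$, put $\delta=\|y-z\|>0$, and define $\theta$ by $\langle f'(y),y-z\rangle=\theta\Lambda\delta^2$. From $G(y)=0$ and (1) we get $(M-f(y))\theta\Lambda\delta^2\ge\sigma^2\delta^2$. Hence $\theta>0$ and $\sigma^2\le\Lambda E\theta$.

We use the inequality
$$f(y+t(z-y))\le f(y)+\Lambda\delta^2(t^2/2-\theta t).$$
For $t=1$ it gives $E\le\Lambda\delta^2(1/2-\theta)$, so $\theta<1/2$. For $t=\theta$ it gives
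$$\Delta\ge E+\frac{\Lambda\delta^2\theta^2}{2}\ge E\,\frac{(1-\theta)^2}{1-2\theta}.$$
With $\kappa=\theta/(1-\theta)$ we conclude that $\sigma^2\le\Lambda\Delta\,\kappa(1-\kappa)\le\Lambda\Delta/4$.

For sharpness, minimize $x^2$ under $x\ge1$ with weight $\lambda=\sigma^2$, and take $M=1$. Here $\Lambda\Delta/4=1/2$, and $\Phi'(x)=2(x-1)(2x^2+2x+\lambda)$ for $x<1$. Thus there is a false strict local minimum for every $\lambda<1/2$, q.e.d.

**3.** From now on the weights are arbitrary and no error bound is assumed. Morrison's next level is $M'=M+\sqrt{\Phi(x^*)}$. By the Lemma, $f(x^*)<M'$. So the preceding solution *always* lies in the region $f<M'$, where the false stationary points of $\Phi_{M'}$ are found. We show that it also lies in a set containing none of them.

Let
$$\ell(x)=f(x)+\langle f'(x),\bar x-x\rangle=\bar f-D(\bar x,x),\qquad C_M=\{x:\ell(x)\ge M\}.$$
Then
$$\tfrac\mu2\|x-\bar x\|^2\le\bar f-M\qquad(x\in C_M).\tag{4}$$
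Since $\langle f'(x),x-\bar x\rangle=a(x)-(\ell(x)-M)$, inequality (1) yields, for every $x$,
$$\langle G(x),x-\bar x\rangle\ge\Phi(x)-a(x)\big(\ell(x)-M\big).\tag{5}$$

THEOREM 2. *Let $M<\bar f$ and $\varphi=\Phi(x^*)$. Every $x\in C_M$ satisfies*
$$\Phi(x)^2-\varphi^2\le\frac{2(\bar f-M)}{\mu}\,\|G(x)\|^2.\tag{6}$$
*In particular, $C_M$ contains no false stationary point. Moreover,*
$$M+\sqrt\varphi<M+\frac{\varphi}{a(x^*)}\le\ell(x^*)<\bar f.\tag{7}$$

Proof. Put $\gamma=\Phi(x)-\varphi$, $q=\|G(x)\|^2/\mu$, $d=D(\bar x,x)$ and $e=\bar f-M$. Then $\ell(x)-M=e-d\ge0$.

We have $\gamma\,a(x)\le q$. This is trivial if $a(x)\le0$. Otherwise (2) gives
$$\Phi(y)\ge\Phi(x)-2\|G(x)\|\,\|y-x\|+\mu a(x)\|y-x\|^2\ge\Phi(x)-q/a(x)$$
for all $y$.

By (5) and $\|x-\bar x\|^2\le2d/\mu$,
$$\Phi(x)\le a(x)(e-d)+\sqrt{2dq}.$$
Multiplying by $\gamma$, we get
$$\gamma\Phi(x)\le q(e-d)+dq+\gamma^2/2=qe+\gamma^2/2 .$$
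This is (6), because $2\gamma\Phi(x)-\gamma^2=\Phi(x)^2-\varphi^2$.

The middle inequality in (7) is (5) at $x^*$. The outer ones follow from $p(x^*)>0$, which gives $a(x^*)<\sqrt\varphi$ and $x^*\ne\bar x$, q.e.d.

Inequality (6) is of the kind introduced by Polyak [11]. The number $M+\varphi/a(x^*)$ is the tangent level of [8].

**4.** The set $C_M$ depends on the unknown $\bar x$, so we need a descent that stays in it automatically. The map $f'\colon B_1\to B_1^*$ is bijective, and its inverse has Lipschitz constant $1/\mu$. A *descent step* passes from $x$ to the point $x^+$ defined by
$$f'(x^+)=f'(x)-\tau G(x),$$
where $\tau$ is the largest of the numbers $1,\frac12,\frac14,\dots$ for which
$$\tau a(x)\le1,\qquad \Phi(x^+)\le\Phi(x)-\langle G(x),x-x^+\rangle.\tag{8}$$
For $f(x)=\|x\|^2$ on a Hilbert space this is the gradient method with Armijo's rule.

THEOREM 3. *Let $M<\bar f$. Descent steps started at any point of $C_M$ are well defined, remain in $C_M$ and converge in norm to $x^*$. If $f'$ is Lipschitz on bounded sets, the convergence is geometric.*

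*If $B_1=R^N$ and $f\in C^2$, then every solution of $f''(x)\dot x=-G(x)$ starting in $C_M$ also remains there and tends to $x^*$.*

Proof. For $x\in C_M$ and $\tau\le1$, the points $x$ and $x^+$ lie in a fixed bounded set. On this set the right-hand side of (2) is at most $K\,D(y,x)$ for some constant $K$. Further,
$$\tau\langle G(x),x-x^+\rangle=D(x,x^+)+D(x^+,x).\tag{9}$$
Hence (8) holds whenever $\tau K\le1$ and $\tau a(x)\le1$. The chosen $\tau$ is therefore bounded below on $C_M$ by a positive constant.

From the definitions of $\ell$ and $x^+$,
$$\ell(x^+)-\ell(x)=\tau\langle G(x),x-\bar x\rangle-D(x,x^+).$$
By (8) and (9), $D(x,x^+)\le\tau\big(\Phi(x)-\Phi(x^+)\big)$. Together with (5) this gives
$$\ell(x^+)-M\ge\big(1-\tau a(x)\big)\big(\ell(x)-M\big)+\tau\Phi(x^+)\ge0 .\tag{10}$$
Thus $x^+\in C_M$.

Relations (8) and (9) also give $\Phi(x)-\Phi(x^+)\ge\mu\|x^+-x\|^2$, so the steps tend to zero. By the uniform continuity of $f'$, so does $G(x)=(f'(x)-f'(x^+))/\tau$. Now (6) shows that $\Phi\to\varphi$, and (3) shows that the iterates tend to $x^*$.

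If $f'$ is Lipschitz on bounded sets, then by (6)
$$\Phi(x)-\Phi(x^+)\ge c\|G(x)\|^2\ge c'\varphi\,(\Phi(x)-\varphi)$$
with $c,c'>0$. Since $\varphi>0$, the convergence is geometric.

Along a solution of the differential equation, (5) gives
$$\frac{d}{dt}(\ell-M)=\langle G,x-\bar x\rangle\ge-a\,(\ell-M),$$
so $\ell-M$ remains non-negative. The value $\Phi$ decreases at the rate $2\langle G,(f'')^{-1}G\rangle$, whence $\liminf\|G\|=0$. We conclude again by (6) and (3), q.e.d.

ALGORITHM. Put $x_0^*=\hat x$ and $M_1=f(\hat x)$. For $r=1,2,\dots$ do the following.

1. Make descent steps with $M=M_r$, starting at $x_{r-1}^*$. Call their limit $x_r^*$, and put $\varphi_r=\Phi_{M_r}(x_r^*)$.
2. Choose any $M_{r+1}$ such that
$$M_r+\sqrt{\varphi_r}\le M_{r+1}\le M_r+\frac{\varphi_r}{f(x_r^*)-M_r}.$$

THEOREM 4. *Each $x_r^*$ is the global minimizer of $\Phi_{M_r}$. Moreover,*
$$M_r<\bar f,\qquad \tfrac\mu2\|x_r^*-\bar x\|^2\le\bar f-M_{r+1}\to0 .\tag{11}$$
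*If a number $U\ge\bar f$ is known, Step 1 may instead be stopped at the first iterate satisfying*
$$a>0,\qquad \sqrt{2(U-M_r)/\mu}\;\|G\|\le\Phi-a\sqrt\Phi,\tag{12}$$
*with $M_{r+1}=M_r+\sqrt{\varphi_r}$ in Step 2. Such an iterate is reached in finitely many steps, and (11) remains true.*

Proof. We show by induction that $M_r<\bar f$ and $x_{r-1}^*\in C_{M_r}$. For $r=1$ this holds because $\ell(\hat x)=f(\hat x)$. If it holds for $r$, then $x_r^*$ is the global minimizer by Theorem 3, and (7) gives the assertion for $r+1$.

In the second variant, the left-hand side of the second inequality in (12) tends to $0$ along the iterates. By the Lemma, $a$ and the right-hand side have positive limits. So the test is eventually passed. At that point (4), (5) and (12) give $a(\ell-M_r)\ge a\sqrt\Phi$, that is, $x_r^*\in C_{M_{r+1}}$. If $M_{r+1}=\bar f$, then $x_r^*=\bar x$, and (12) forces $f'(\bar x)=0$, which was excluded. Hence $M_{r+1}<\bar f$.

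In both variants $M_r$ increases to a limit $M_\infty\le\bar f$, and therefore $\varphi_r\to0$. The points $x_r^*$ are bounded by (4). Any weak cluster point $x$ satisfies $p(x)=0$ and $f(x)\le M_\infty$. Thus $M_\infty=\bar f$, and (4) gives (11), q.e.d.

By Theorem 3, the exact version of the algorithm may equally use the curves $f''(x)\dot x=-G(x)$ when $B_1=R^N$ and $f\in C^2$.

**5.** We now show that the metric and the bound on the increment are both essential. In the examples, descent means following the curve $\dot x=-\nabla\Phi_M(x)$ to one of its limit points. The curve is bounded, and all its limit points are stationary.

THEOREM 5. *Let $B_1=R^N$ and $f(x)=x^TQx$, where $Q$ is symmetric and positive definite. Run the algorithm with these curves in Step 1 and with $M_{r+1}=M_r+\sqrt{\varphi_r}$.*

*If $Q$ is a multiple of the identity, then (11) holds for all constraints admitted in Section 1. For every other $Q$ there is a non-singular system of $N$ linear equality constraints for which $M_r\to+\infty$.*

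Proof. In the first case the curves are those of Theorem 3, up to a change of time.

In the second case, pass to the variable $Q^{1/2}x$. Then $f=|x|^2$ and the curves satisfy $\dot x=-Q\nabla\Phi$. Take two orthonormal eigenvectors of $Q$ with different eigenvalues and rotate them by $45^\circ$ in their plane. This gives orthonormal coordinates $(u,v,x_3,\dots,x_N)$ in which the $(u,v)$-plane is $Q$-invariant and $Q_{12}>0$. Put
$$A(x)=\big(\sqrt\lambda\,(u-1),\ \sqrt3\,(1+\varepsilon v),\ x_3,\dots,x_N\big).$$
We first fix a large $\lambda$, and then a small $\varepsilon>0$. The solution has $u=1$ and $v=-1/\varepsilon$. All the curves stay in the $(u,v)$-plane. There, with $\eta=M-u^2-v^2$,
$$\Phi=\eta^2+\lambda(u-1)^2+3(1+\varepsilon v)^2,$$
$$\Phi_u=-4\eta u+2\lambda(u-1),\qquad \Phi_v=-4\eta v+6\varepsilon(1+\varepsilon v).$$
We prove that $x_r^*$ has $v>1/2$ for every $r\ge2$.

(a) *The first two steps for $\varepsilon=0$.* Since $M_1=0$, the first function is strictly convex. Its minimizer is $(s,0)$, where $2s^3=\lambda(1-s)$. As $\lambda\to\infty$, we have $s\uparrow1$, $\lambda(1-s)^2\to0$ and $M_2\to2$. Along the second curve $\Phi\le\Phi_{M_2}(s,0)\le5$, and hence $|u-1|\le\sqrt{2/\lambda}$.

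Put $\beta=Q_{12}/Q_{11}>0$ and $w=v-\beta(u-s)$. Then
$$\dot w=4c\,\eta v,\qquad c=Q_{22}-Q_{12}^2/Q_{11}>0 .$$
At the start $w=v=0$, $\eta>0$ and $\dot v=-Q_{12}\Phi_u>0$. So $w>0$ for small positive times.

Suppose that $w$ vanishes again, for the first time at the point $(s+k,\beta k)$. For large $\lambda$ the number $|k|$ is small, so $\eta>0$ between this point and $(s,0)$. For small $k\le0$ we have
$$\frac d{dk}\Phi(s+k,\beta k)=-4\eta(s+k+\beta^2k)+2\lambda(s+k-1)<0 .$$
Since $\Phi$ has strictly decreased along the curve, it follows that $k>0$. Then $\dot w>0$ at that point, a contradiction. Thus $w>0$ at all positive times.

Consider a limit point. If $v=0$ there, then $\eta>0$, and $\Phi_u=0$ gives $u>1$, so that $w<0$, which is impossible. Hence $v\neq0$, and stationarity gives $\eta=0$ and $u=1$. Since $w\ge0$, the curve tends to $(1,\sqrt{M_2-1})$, where $\Phi=3$.

(b) *The second step for small $\varepsilon>0$.* For $\varepsilon=0$, the minimum of $\Phi_{M_2}$ on the strip $|v|\le1/2$ equals $3+b$ with $b>0$. By (a), at some finite time the curve has $v>1/2$ and $\Phi<3+b/2$.

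The point $x_1^*$, the level $M_2$ and the curve up to that time depend continuously on $\varepsilon$. So the same two inequalities hold for small $\varepsilon>0$, while $\Phi_{M_2}>3+b/2$ on the strip. The curve cannot enter the strip afterwards. Hence $x_2^*$ has $v>1/2$. We may also assume that $M_2\ge1.98$.

(c) *The later steps.* First we note that
$$\Phi_M>2M\quad\text{on the strip } |v|\le1/2,\quad\text{whenever } M\ge3.7.\tag{13}$$
Indeed, at a point of the strip with $\Phi_M\le2M$ we would have, for large $\lambda$,
$$u^2+v^2\le\big(1+\sqrt{2M/\lambda}\big)^2+\tfrac14\le0.35M .$$
This gives $\Phi_M\ge0.42M^2+2.9>2M$, a contradiction.

Suppose now that $r\ge2$ and that $x_r^*$ has $v>1/2$. The equations $\Phi_v=\Phi_u=0$ give
$$\eta=\tfrac32\varepsilon\,(v^{-1}+\varepsilon)\in(0,4\varepsilon),\qquad u-1=\frac{2\eta}{\lambda-2\eta}.$$
In particular $v^2<M_r$, so $(1+\varepsilon v)^2\le(1+\varepsilon)(1+\varepsilon M_r)$. For $\varepsilon$ small, independently of $r$, we obtain
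$$3<\varphi_r\le3.1+M_r/100 .$$
Hence $M_{r+1}>M_r+\sqrt3>3.7$, and
$$\Phi_{M_{r+1}}(x_r^*)=2\varphi_r+2\eta\sqrt{\varphi_r}\le(2+8\varepsilon)\varphi_r<2M_{r+1}.$$
By (13) the next curve does not meet the strip, so $x_{r+1}^*$ has $v>1/2$ as well. Thus $M_{r+1}>M_r+\sqrt3$ for all $r\ge2$, q.e.d.

THEOREM 6. *For every $\omega>1$ there are three linear inequality constraints in $R^2$, positive weights and a level $M_1<\bar f$ with the following property for $f(x)=|x|^2$. Let $x^*$ minimize $\Phi_{M_1}$, and put*
$$M=f(x^*)+\omega\,\frac{p(x^*)}{f(x^*)-M_1}.$$
*Then $M<\bar f$, but every limit point of the curve $\dot x=-\nabla\Phi_M(x)$ starting at $x^*$ is false.*

The value $\omega=1$ gives the tangent level, for which no such example exists by Theorems 2 and 3.

Proof. Impose $u\ge1$ and $u\le1+\delta(1+v)$ with weights $1$, and $v\le-1$ with weight $\varepsilon$. Then $X=\{(1,-1)\}$ and $\bar f=2$. Take $s<1$ close to $1$, and $M_1=s^2-(1-s)/(2s)$.

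First let $\varepsilon=0$. By (2), the point $(s,0)$ is the unique minimizer of $\Phi_{M_1}$, and $M=s^2+2\omega s(1-s)$. For $s$ close to $1$ we have $1<M<2$ and $\Phi_M(s,0)<1$. Choose $\delta>0$ with $(1+\delta)^2<M$. Along the curve, with $\eta=M-u^2-v^2$,
$$\dot v=4\eta v+2\delta\max(u-1-\delta-\delta v,\,0).$$
Hence $v\ge0$. Also $u>0$, because $\Phi_M<1$.

At a limit point with $\eta>0$, both terms of $\dot v$ would vanish, and then $\dot u>0$, which is impossible. So $\eta\le0$ at every limit point, and by (2) the values of $\Phi_M$ tend to its minimum. This minimum is $0$, attained at $(1,\pm\sqrt{M-1})$. On the line $v=0$, however, $\Phi_M\ge b$ for some $b>0$, by the choice of $\delta$. Thus at some finite time $v>0$ and $\Phi_M<b/2$.

By continuity these two inequalities persist for small $\varepsilon>0$, as do $1<M<2$ and the bound $\Phi_M>b/2$ on the line $v=0$. The curve then remains in the half-plane $v>0$, where $\Phi_M\ge\varepsilon$. But
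$$\Phi_M\big(1,-\sqrt{M-1}\big)=\varepsilon\big(1-\sqrt{M-1}\big)^2<\varepsilon ,$$
q.e.d.

For computation with a quadratic objective, these results recommend preconditioning the gradient of $\Phi_M$ by the Hessian of $f$. This is a condition for correctness as well as a matter of speed, since Theorem 5 applies to matrices $Q$ arbitrarily close to the identity. With this descent the weights need not be large. By (10), the number $M+\tau\Phi(x^+)$ is also a lower bound for $\bar f$ after every single step.

## O LOKALNYM SPADKU W METODZIE MORRISONA DLA ZADAŃ SILNIE WYPUKŁYCH

**STRESZCZENIE**

Funkcja pomocnicza metody Morrisona może mieć wykładniczo wiele minimów lokalnych nawet dla zadania wypukłego. Dla gładkiej, silnie wypukłej funkcji celu, gładkich ograniczeń wypukłych i kar kwadratowych dowodzi się, że spadek w metryce wyznaczonej przez funkcję celu, rozpoczynany w poprzednim rozwiązaniu, prowadzi zawsze do minimum globalnego. Jeżeli funkcja celu jest kwadratowa, a jej hesjan nie jest wielokrotnością macierzy jednostkowej, to ruch po zwykłych krzywych najszybszego spadku może spowodować rozbieżność metody.
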